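# OPTIMAL CONVERGENCE RATE OF NEGATIVELY DEPENDENT BOOTSTRAPPED MEANS OF BOUNDED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete convergence theorem of Volodin, Ordóñez Cabrera, and Hu holds for every exchangeable resampling plan with uniform marginals whose draws are negatively dependent for all data. We find how much is gained by choosing the best such plan for the observed sample. For bounded data with sample variance bounded away from zero, and resample size $m\le n/4$, the factor $\log n$ in their hypotheses can be replaced by $\min\{m,\log(2+n/m^2)\}$, and the resulting condition is necessary. Under the same assumptions and with $m\to\infty$, all such plans obey the central limit theorem if and only if $m=o(\sqrt n)$.

**Key words.** dependent bootstrap, negative dependence, complete convergence, lower bounds for tail probabilities, central limit theorem

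## 1. Introduction

This paper asks how far the complete convergence theorem of Volodin, Ordóñez Cabrera, and Hu [17] can be improved by changing the resampling procedure while keeping the negative dependence on which the theorem rests.

We first recall the setting. Let $\{X_n,n\ge1\}$ be random variables on $(\Omega,\mathcal F,\mathbf P)$ with an arbitrary joint distribution, and put
$$\bar X_n=\frac1n\sum_{i=1}^nX_i,\qquad s_n^2=\frac1n\sum_{i=1}^n(X_i-\bar X_n)^2,\qquad H_n=\max_{i\le n}|X_i-\bar X_n|.$$
A resample of size $m=m(n)$ is $X_{I_1}(\omega),\dots,X_{I_m}(\omega)$, where the indices have some joint law $Q_n$. In the bootstrap of Efron [5] they are independent and uniform on $\{1,\dots,n\}$. In the dependent bootstrap of Smith and Taylor [15] they are drawn without replacement from an urn holding $k(n)$ copies of each index. For positive constants $a_n$, the object of study is the series
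$$\sum_{n=1}^\infty n^r\,Q_n\Big\{\Big|\frac1{m(n)}\sum_{j=1}^{m(n)}X_{I_j}(\omega)-\bar X_n(\omega)\Big|\ge\varepsilon a_n\Big\}.\tag{1.1}$$

For Efron's bootstrap such series were treated by Li, Rosalsky, and Ahmed [10], using inequalities of Mikosch [12]; see also the survey [4]. For the dependent bootstrap, it is proved in [17, Theorem and Remark 4] that (1.1) converges for all $r$, all $\varepsilon>0$, and almost all $\omega$, provided that almost surely
$$\frac{H_n\log n}{m(n)a_n}\to0\qquad\text{and}\qquad\frac{s_n^2\log n}{m(n)a_n^2}\to0.\tag{1.2}$$
Later work covers stochastically dominated data [1], pairwise negatively quadrant dependent arrays [14], and uniform laws for negatively orthant dependent weights [16].

The proof in [17] uses only that the indices are uniform and exchangeable and that the resample is negatively dependent *whatever the data are*. We call any law with these properties a negatively dependent plan. Such a plan gives the guarantee of [17] for every variable measured on the $n$ units, even if it was designed with one particular variable in mind. We know of no earlier tail lower bound valid for this whole class.

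For bounded data with $\liminf s_n>0$ and $m(n)\le n/4$, we prove that some sequence of negatively dependent plans makes (1.1) converge for all $r$ and $\varepsilon$ if and only if
$$\frac{\min\{m(n),\log(2+n/m(n)^2)\}}{m(n)a_n^2}\to0.$$
Thus, for $\log n\le m\le n^{1/2-\delta}$, no plan improves on [17]. For $m\ge\sqrt n$, the logarithm can be removed altogether, by plans that depend on the sample and approach Efron's bootstrap in total variation. For unbounded data we obtain a sufficient condition implied by (1.2), but no matching necessary condition.

Several ingredients have precedents. The scale $\sqrt n$ is where sampling with and without replacement separate in total variation [6]. Our lower bound compares a plan with independent sampling after adding noise; Han and Niles-Weed [8] make a comparison of this type for random permutations, by another method. We also use the product device of McLeish [11]. Central limit theorems under stronger forms of negative dependence are surveyed in [13].

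Our construction discards unbalanced samples, as rejective sampling does [7]. The closest result we know is that of Boppana, Håstad, Lee, and Viola [3], who confine a sum of bits to a short interval while keeping independence of a given order. Here negative dependence of all orders must be kept, under every ordering of the population. For this we use a strictly subgaussian perturbation of the normal law, of the kind studied in [2].

Section 2 introduces the plans, section 3 contains the lemmas, and section 4 contains the main results.

## 2. Negatively dependent plans

Write $[n]=\{1,\dots,n\}$. A *plan* of size $m$ is the law $Q$ of an exchangeable vector $(I_1,\dots,I_m)$ whose coordinates are uniform on $[n]$. It is *negatively dependent* (ND) if, for every $x\in\mathbb R^n$, the variables $x_{I_1},\dots,x_{I_m}$ are negatively dependent in the sense of [9], [17]. That is, for all real $y_j$,
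$$Q\{x_{I_j}\le y_j\ \forall j\}\le\prod_jQ\{x_{I_j}\le y_j\},\qquad Q\{x_{I_j}>y_j\ \forall j\}\le\prod_jQ\{x_{I_j}>y_j\}.$$

Let $P$ be Efron's plan, the uniform law on $[n]^m$. For $m\le n$, let $R$ be sampling without replacement. Total variation distance is written $\|Q-P\|=\sup_E|Q(E)-P(E)|$. A *box* is a product $A=A_1\times\dots\times A_m$ of nonempty subsets of $[n]$. It is *nested* if $A_1\subset\dots\subset A_m$.

**PROPOSITION 1.** *A plan $Q$ is ND if and only if $Q(A)\le P(A)$ for every nested box $A$.*

*Proof.* For fixed $x$, the sets $\{i:x_i\le y\}$ are ordered by inclusion, and so are their complements. With exchangeability, this gives sufficiency. Conversely, given a nested box, let $x_i$ be the least $j$ with $i\in A_j$, or $m+1$ if there is none. Then $A_j=\{i:x_i\le j\}$. ∎

We record three facts. First, let $g\ge0$ be a function on $[n]$ with average $\bar g$. Integrating the upper orthant inequality for the data $g$ shows that every ND plan satisfies
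$$\mathbf E_Q\prod_{j=1}^mg(I_j)\le\bar g^{\,m}.\tag{2.1}$$

Second, reducing indices modulo $n$ turns an ND plan on $[kn]$ into an ND plan on $[n]$, and does not increase the distance to Efron's plan. The dependent bootstrap arises from $R$ in this way.

Third, for a nested box put
$$q_j=1-\frac{|A_j|}n,\qquad\Lambda(A)=\sum_{j}(j-1)q_j,\qquad D(A)=\sum_j(j-1)\Big(\frac1{|A_j|}-\frac1n\Big)\ge\frac{\Lambda(A)}n.$$
Drawing the indices in order gives $R(A)=\prod_j(|A_j|-j+1)_+/(n-j+1)$, as in [17, Proposition 1]. Since $(1-a)_+/(1-b)\le e^{-(a-b)}$ for $a\ge b$ and $0\le b<1$,
$$R(A)\le e^{-D(A)}P(A).\tag{2.2}$$
Our construction will use up the margin in this inequality.

Call $x\in\mathbb R^n$ *standardized with bound $K$* if $\sum x_i=0$, $\sum x_i^2=n$, and $\max|x_i|\le K$. Then $K\ge1$. For such data put
$$T=\frac1{\sqrt m}\sum_{j=1}^mx_{I_j}.$$
The next proposition limits the variance reduction that an ND plan can achieve.

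**PROPOSITION 2.** *For every ND plan and all standardized data, $1-2(m-1)/n\le\mathbf E_QT^2\le1$.*

*Proof.* Assume $m\ge2$, and let $u(i,j)=n^2Q\{I_1=i,I_2=j\}-1$. This matrix is symmetric with zero row sums. For $j\ne i$, the nested box $\{i\}\times([n]\setminus\{j\})\times[n]^{m-2}$ gives $\sum_{l\ne j}u(i,l)\le0$, that is, $u(i,j)\ge0$. Also $\sum_{j\ne i}u(i,j)=-u(i,i)\le1$. Using $(x_i-x_j)^2\le2x_i^2+2x_j^2$, we get
$$\mathbf E_Qx_{I_1}x_{I_2}=-\frac1{2n^2}\sum_{i\ne j}u(i,j)(x_i-x_j)^2\in[-2/n,0].$$
Finally, $\mathbf E_QT^2=1+(m-1)\mathbf E_Qx_{I_1}x_{I_2}$. ∎

## 3. Some auxiliary lemmas

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural. Lemmas 1 and 2 serve the lower bound, and the others serve the construction.

**LEMMA 1.** *If $Q$ is an ND plan and $0\le g_1\le\dots\le g_m\le1$ are functions on $[n]$, then*
$$\mathbf E_Q\prod_{j=1}^mg_j(I_j)\le\prod_{j=1}^m\Big(\bar g_j+\frac{j-1}n\Big).$$

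*Proof.* Take independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, and let $A_j=\{i:U_i\le g_j(i)\}$. These sets increase with $j$, so $Q(A)\le P(A)$. The probability that a fixed point $(i_1,\dots,i_m)$ lies in $A$ is
$$\pi(i_1,\dots,i_m)=\prod_{j:\ i_j\notin\{i_1,\dots,i_{j-1}\}}g_j(i_j).$$
Averaging over the $U_i$ gives $\mathbf E_Q\prod_jg_j(I_j)\le\mathbf E_Q\pi\le\mathbf E_P\pi$. Now
$$\pi\le\prod_j\big(g_j(i_j)+\mathbf 1\{i_j\in\{i_1,\dots,i_{j-1}\}\}\big),$$
and we average over $i_m,\dots,i_1$ in turn. ∎

For standardized data and complex $w$, put $\Pi(w)=\prod_{j=1}^m(1+wx_{I_j}/\sqrt m)$. The next lemma turns the one-sided inequalities defining an ND plan into a two-sided estimate.

**LEMMA 2.** *Let $m^2\le n$, let $Q$ be an ND plan, and let $x$ be standardized with bound $K$. Then*
$$|\mathbf E_Q\Pi(w)-1|\le\frac{3m}{\sqrt n}\,e^{2K^2|w|^2}.$$

*Proof.* Let $h=x/(2K)$. Given the indices, draw independent signs with means $h(I_1),\dots,h(I_m)$. With respect to the uniform law on $\{-1,1\}^m$, their unconditional law has density
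$$\rho(\sigma)=\mathbf E_Q\prod_j(1+\sigma_jh(I_j)).$$
The functions $g_-=\frac29(1-h)$ and $g_+=\frac23(1+h)$ have averages $\frac29$ and $\frac23$, and satisfy $0\le g_-\le\frac13\le g_+\le1$. By exchangeability we may place the negative $\sigma_j$ first. Lemma 1 then gives
$$\rho(\sigma)\le\prod_j\Big(1+\frac{9(j-1)}{2n}\Big)\le e^{9m^2/(4n)}.$$
For uniform $\sigma$ we have $\mathbf E\rho=1$, so $\mathbf E(\rho-1)^2\le\max\rho-1\le9m^2/n$. With $z=2Kw/\sqrt m$, the Cauchy–Schwarz inequality yields
$$|\mathbf E_Q\Pi(w)-1|=\Big|\mathbf E\,(\rho(\sigma)-1)\prod_j(1+z\sigma_j)\Big|\le\frac{3m}{\sqrt n}(1+|z|^2)^{m/2}.$$
The last factor is at most $e^{2K^2|w|^2}$. ∎

In Lemmas 3–5, $x$ is standardized with bound $K$, $\mu$ is its empirical law, and $\gamma=K^2/m$. A *$(\theta,d)$-sum* is a variable
$$W=\theta+\frac1{\sqrt m}\sum_{j=1}^m(\xi_j-\mathbf E\xi_j),$$
where the $\xi_j$ are independent, $|\xi_j|\le K$, and $\sum_j\|\mathcal L(\xi_j)-\mu\|\le d$. We attach to it the number $v=\gamma(d+1)$. Let $S$ be a $(0,0)$-sum.

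**LEMMA 3.** *Let $\psi$ have a bounded continuous second derivative, and let $W$ be a $(\theta,d)$-sum. Then*
$$|\mathbf E\psi(W)-\mathbf E\psi(S+\theta)|\le8v\sup|\mathbf E\psi''(W')|,$$
*where the supremum is over all $(\theta',d+1)$-sums $W'$ with $|\theta'-\theta|\le2\sqrt\gamma$.*

*Proof.* Denote the supremum by $M$. Following Lindeberg, replace the variables $\xi_j-\mathbf E\xi_j$ one at a time by independent variables with law $\mu$. At step $j$, let $W_j$ be $\theta$ plus the other $m-1$ current summands, and put $u(z)=\mathbf E\psi(W_j+z/\sqrt m)$.

The variable $W_j+z/\sqrt m$ is a $(\theta+z/\sqrt m,d+1)$-sum whose $j$th variable is constant. Hence $|u''|\le M/m$ on $[-2K,2K]$, and $u(z)-zu'(0)$ has Lipschitz constant at most $2KM/m$ there.

Couple $\xi_j$ with $\xi\sim\mu$ so that they differ with probability $d_j=\|\mathcal L(\xi_j)-\mu\|$. Then
$$\mathbf E|\xi_j-\mathbf E\xi_j-\xi|\le2\mathbf E|\xi_j-\xi|\le4Kd_j.$$
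Both $\xi_j-\mathbf E\xi_j$ and $\xi$ are centered, so step $j$ changes the expectation by at most $8\gamma d_jM$. Sum over $j$. ∎

We shall reweight $R$ by $1+f(T)$. The function $f$ must remove large values of $T$, while its expectation must increase very little when the draws are restricted to a box.

**LEMMA 4.** *There are absolute constants $\gamma_0,\alpha_0>0$ with the following property. If $\gamma\le\gamma_0$ and $0<\alpha\le\alpha_0$, then there are smooth functions $f,\tilde f$ such that:*

(a) *$-1\le f\le\tilde f$, $|\tilde f|\le C\alpha\le1$, and $f(y)=-1$ for $|y|\ge C\big(\sqrt{\log(1/\alpha)}+\sqrt\gamma\log(1/\alpha)\big)$;*

(b) *for every $(\theta,d)$-sum $W$ with $|\theta|\le2$ and $v\le2$,*
$$-C\alpha(\theta^4+v^2)\le\mathbf Ef(W)\le\alpha(Cv^2-c\theta^4);$$

(c) *for every $(\theta,d)$-sum $W$ with $|\theta|\ge1$, $\ \mathbf E\tilde f(W)\le\alpha(Cv^2-c)$.*

*Proof.* Put $\kappa=\sqrt{\gamma_0}+\alpha_0$, which will be taken small. Let $Z$ be standard normal, and set
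$$f_0(y)=-1+\frac4{\sqrt3}e^{-y^2/6}-\sqrt2e^{-y^2/2}.$$
A Gaussian integration gives
$$G_0(\theta):=\mathbf Ef_0(Z+\theta)=-(1-e^{-\theta^2/8})^2.$$

Fix smooth functions $\phi_0,\dots,\phi_3$ supported in $[-1,1]$ with $\mathbf E\phi_p^{(l)}(Z)=\mathbf 1\{p=l\}$ for $0\le p,l\le3$. They exist because $\mathbf E\phi^{(l)}(Z)$ is the Gaussian inner product of $\phi$ with the $l$th Hermite polynomial, and these polynomials are linearly independent on $[-1,1]$.

Since $\int|y|^3d\mu\le K$, Lindeberg's estimate gives
$$|\mathbf E\psi(S+\theta)-\mathbf E\psi(Z+\theta)|\le C\sqrt\gamma\,\sup|\psi'''|\quad\text{for all }\theta.\tag{3.1}$$
We use it for $f_0$, the $\phi_p$, and their first four derivatives.

A $(\theta,d)$-sum with $|\theta|\le3$ and $v\le3$ has variance at most $1+\gamma d\le4$, and its centered summands are bounded by $2\sqrt\gamma$. By Bernstein's inequality there is a level
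$$L=C\big(\sqrt{\log(1/\alpha)}+\sqrt\gamma\log(1/\alpha)\big)\ge1$$
such that $\mathbf P\{|W|>L\}\le\alpha^2$ for all these sums. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[-L,L]$ and to $1$ outside $[-L-1,L+1]$, whose first four derivatives are bounded by $C$. Put $h=\chi\cdot(1+\alpha f_0)\ge0$. Then
$$|\mathbf Eh^{(l)}(W)|\le C\alpha^2\qquad(0\le l\le4,\ |\theta|\le3,\ v\le3).\tag{3.2}$$

Define
$$\tilde f=\alpha\Big(f_0+\sum_{p=0}^3b_p\phi_p\Big),\qquad f=\tilde f-h,$$
with the $b_p$ chosen so that $\mathbf Ef^{(l)}(S)=0$ for $0\le l\le3$. After division by $\alpha$, this is a linear system whose matrix differs from the identity by $O(\kappa)$. Its right side is $O(\kappa)$, by (3.1), (3.2), and $G_0^{(l)}(0)=0$. It therefore has a solution with $|b_p|\le C\kappa$.

On $[-L,L]$ we have $f=\tilde f$, and elsewhere $1+f=(1-\chi)(1+\alpha f_0)$. This proves (a).

Let $G(\theta)=\mathbf Ef(S+\theta)$. By (3.1) and (3.2), $|G^{(4)}-\alpha G_0^{(4)}|\le C\kappa\alpha$ on $[-3,3]$. Both $G$ and $G_0$ vanish at zero with their first three derivatives. So, for small $\kappa$,
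$$-C\alpha\theta^4\le G(\theta)\le-c\alpha\theta^4,\qquad|G''(\theta)|\le C\alpha\theta^2\qquad(|\theta|\le3).\tag{3.3}$$
Also $|\mathbf Ef^{(4)}(W)|\le C\alpha$ for all the sums in (3.2).

Let $W$ be as in (b), and let $W'$ be a $(\theta',d+1)$-sum with $|\theta'-\theta|\le2\sqrt\gamma$. Apply Lemma 3 to $f''$ and $W'$. The sums that appear are covered by (3.2) if $\gamma_0\le1/16$. Since $\gamma\le v$,
$$|\mathbf Ef''(W')|\le|G''(\theta')|+C\alpha v\le C\alpha(\theta^2+v).$$
Applying Lemma 3 to $f$ and $W$ now gives $|\mathbf Ef(W)-G(\theta)|\le C\alpha v(\theta^2+v)$. Assertion (b) follows from (3.3) and the inequality $2v\theta^2\le a\theta^4+v^2/a$, with a small absolute $a>0$.

Finally, for $|\theta|\ge1$, Lemma 3 and (3.1) give $\mathbf E\tilde f(W)\le\alpha(G_0(1)+C\kappa+Cv)$. Since $G_0(1)<0$ and $2v\le a+v^2/a$, (c) follows. ∎

We next pass to sampling without replacement. For any box $B$, put
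$$d(B)=\sum_j\Big(1-\frac{|B_j|}n\Big),\qquad\beta(B)=\sum_{i<j}\frac{\mathbf 1\{B_i\cap B_j\ne\emptyset\}}{|B_j|}.$$

**LEMMA 5.** *Let $m\le n$, and let $f$ be as in Lemma 4, with $\gamma_0,\alpha_0$ sufficiently small. If $\beta(B)\le\sqrt\alpha$, then $R(B)>0$ and*
$$\mathbf E_R[f(T)\mid B]\le C\alpha\gamma^2(d(B)+1)^2.$$
*If also $d(B)\le3$, then $|\mathbf E_R[f(T)\mid B]|\le C\alpha\gamma^2$.*

*Proof.* Write $d=d(B)$, $\beta=\beta(B)$, and $P_B=P(\,\cdot\mid B)$, with expectation $\mathbf E_B$. Under $P_B$, the variable $T$ is a $(\theta,d)$-sum with $|\theta|\le2d\sqrt\gamma$. Let $\Delta$ be the event that the indices are distinct. Then $P_B(\Delta)\ge1-\beta\ge\frac12$ and $R(\,\cdot\mid B)=P_B(\,\cdot\mid\Delta)$.

If $v>1$, the first assertion follows from $f\le C\alpha$. If $|\theta|>1$, Lemma 4(a), (c) gives
$$\mathbf E_R[f(T)\mid B]\le\mathbf E_B\tilde f(T)+C\alpha\beta\le C\alpha v^2.$$
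So assume $v\le1$ and $|\theta|\le1$. This includes the case $d\le3$ when $\gamma_0\le1/36$.

We use the identity
$$\mathbf 1_\Delta=\prod_{j=2}^m\Big(1-\sum_{i<j}\mathbf 1\{I_i=I_j\}\Big),$$
which holds because the factor at the first repeated index is zero. On expanding, a term of order $l$ is $(-1)^l$ times the indicator of an event
$$E=\{I_j=I_{i(j)}\text{ for }j\in J\},\qquad|J|=l,\quad i(j)<j.$$
Revealing the coordinates in order shows that $P_B(E)\le\prod_{j\in J}\mathbf 1\{B_{i(j)}\cap B_j\ne\emptyset\}/|B_j|$. Hence the probabilities of the events of order $l$ sum to at most $\beta^l/l!$.

Each such event is determined by at most $2l$ coordinates. Given their values, $T$ is a $(\theta',d+2l)$-sum with $|\theta'-\theta|\le4l\sqrt\gamma$. If $l\ge1$ and $4l\sqrt\gamma\le1$, then Lemma 4(b) applies and gives
$$|\mathbf E_B[f(T)\mid E]|\le C\alpha l^4(\theta^4+v^2).$$
If $4l\sqrt\gamma>1$, then $l\ge2$, so $\beta^l\le\alpha$, and we use $|f|\le1\le256\,l^4\gamma^2$. Summing over $l\ge1$,
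$$|\mathbf E_Bf(T)\mathbf 1_\Delta-\mathbf E_Bf(T)|\le C\alpha\beta(\theta^4+v^2)+C\alpha\gamma^2.$$
For small $\alpha_0$, the term $C\alpha\beta\theta^4$ is absorbed by the term $-c\alpha\theta^4$ in Lemma 4(b). Therefore
$$-C\alpha(\theta^4+v^2)\le\mathbf E_Bf(T)\mathbf 1_\Delta\le C\alpha v^2.$$
Divide by $P_B(\Delta)$, and note that $\theta^4+v^2\le C\gamma^2$ when $d\le3$. ∎

Reweighting disturbs the marginals slightly. The last lemma restores them. For a function $e$ on $[n]$, let $e(A_j)$ denote its average over $A_j$.

**LEMMA 6.** *Let $2\le m\le n$. Let $Q_0$ be an exchangeable law on $[n]^m$ with marginal $(1+e(i))/n$, where $|e|\le1/(100n)$. Suppose that every nested box satisfies*
$$\frac{Q_0(A)}{P(A)}\le1+e(A_1)-\frac{\Lambda(A)}{3n}.\tag{3.4}$$
*Then there is an ND plan $Q$ with $\|Q-P\|\le\|Q_0-P\|+m/(100n)$. A sample from $Q$ is obtained from a sample from $Q_0$ by reordering it and replacing at most one index.*

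*Proof.* Since $e$ has average zero, $|e(A_j)|\le2q_j\max|e|\le q_j/(50n)$. Also $\sum_{j\ge2}q_j\le\Lambda(A)$. So (3.4) implies
$$\frac{Q_0(A)}{P(A)}\le1+\sum_je(A_j)-\frac{\Lambda(A)}{4n}.\tag{3.5}$$

Append to a $Q_0$-sample an independent index with law $(1-me(i))/n$, and shuffle the $m+1$ indices uniformly. The resulting law $Q'$ is exchangeable and has uniform marginals.

Let $A$ be a nested box with $m+1$ factors. Write $e_j=e(A_j)$, and let $A^{(j)}$ be $A$ with its $j$th factor deleted. Since $\Lambda(A)=\sum_{i<j}q_j$ and each pair survives $m-1$ of the deletions, $\sum_j\Lambda(A^{(j)})=(m-1)\Lambda(A)$. By (3.5) and $1-me_j\ge\frac12$,
$$\begin{aligned}\frac{Q'(A)}{P(A)}&=\frac1{m+1}\sum_j(1-me_j)\frac{Q_0(A^{(j)})}{P(A^{(j)})}\\&\le1-\frac m{m+1}\sum_{i\ne j}e_ie_j-\frac{(m-1)\Lambda(A)}{8(m+1)n}\\&\le1+\frac{2\Lambda(A)}{(50n)^2}-\frac{\Lambda(A)}{24n}\le1.\end{aligned}$$
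Thus $Q'$ is ND, and so is the law $Q$ of its first $m$ coordinates.

The law of the appended index is within $m/(100n)$ of the uniform law. The same operations applied to $m+1$ independent uniform indices produce $P$. This gives the distance bound. ∎

## 4. Optimal complete convergence rates for negatively dependent plans

Put
$$\ell=\ell(n,m)=\min\{m,\log(2+n/m^2)\}.$$
We state two finite-sample theorems, followed by their consequence for the series (1.1).

**THEOREM 1.** *Let $m\le n/4$, and let $x$ be standardized with bound $K$. Every ND plan satisfies*
$$Q\{|T|\ge t\}\ge\frac{e^{-64t^2}}{640K^4}\qquad\text{for }0\le t\le\frac{\sqrt\ell}{20K}.$$

**THEOREM 2.** *There are absolute constants $\gamma_0,C>0$ with the following property. Let $x$ be standardized with bound $K$, where $K^2\le\gamma_0m$. Let $0<\delta\le1$ and $\lambda=\log\big(K(2+n/m^2)/\delta\big)$. Then there is an ND plan $Q$, depending on $x$, such that $\|Q-P\|\le\delta$ and*
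$$Q\Big\{|T|\le C\Big(\sqrt\lambda+\frac{K\lambda}{\sqrt m}\Big)\Big\}=1.$$

Below, $P_n$ is Efron's plan of size $m(n)$ on $[n]$, and $\ell_n=\ell(n,m(n))$. The plans $Q_n$ may depend on $X_1(\omega),\dots,X_n(\omega)$.

**THEOREM 3.** *Let $m(n)\le n/4$ for all large $n$, and let $a_n>0$. Fix $\omega$ with $\sup_n|X_n(\omega)|<\infty$ and $\liminf s_n(\omega)>0$. The following are equivalent.*

(i) *$\ell_n/(m(n)a_n^2)\to0$.*

(ii) *There are ND plans $Q_n$ and some $r>0$ such that (1.1) converges for every $\varepsilon>0$.*

(iii) *There are ND plans $Q_n$ with $\|Q_n-P_n\|\to0$ such that, for every $\varepsilon>0$, the series (1.1) has only finitely many nonzero terms.*

Some comments precede the proofs.

*Remarks.* 1. The factor $\ell_n$ has order $\log n$ for $m\asymp n^b$ with $0<b<\frac12$. It has order $\log\log n$ for $m\asymp\sqrt n/\log n$, and order $1$ for $m\ge\sqrt n$. Since $\ell_n\le m(n)$, condition (i) also implies $\ell_n/(m(n)a_n)\to0$. So, for these data, (i) is exactly (1.2) with $\ell_n$ in place of $\log n$.

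2. Theorem 1 needs some restriction on $m$, since $T=0$ under $R$ when $m=n$. It also needs negative dependence for all data. Suppose $x$ has equally many values $1$ and $-1$, and $m$ is even. Draw $m/2$ indices uniformly from each half and shuffle them. The resample of this particular $x$ is negatively dependent by [17, Proposition 2], yet $T=0$.

3. The plan in Theorem 2 cannot in general be chosen independently of the data. Fix an ND plan with $m\le n/4$. By Proposition 1, $Q\{I_1=I_2\}\le1/n$. Markov's inequality for the number of coinciding pairs shows that, with probability at least $\frac12$, at least $m/2$ indices are drawn exactly once. Now let the data be independent random signs. In $\sum_j(x_{I_j}-\bar x)$ these indices have coefficient $1-m/n\ge\frac34$, and the rest of the sum is symmetric and independent of their signs. Use the usual binomial lower bound and average over the data. For each $0\le t\le c\sqrt m$, some sign vector then satisfies $Q\{\sum_j(x_{I_j}-\bar x)\ge t\sqrt m\}\ge ce^{-Ct^2}$.

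*Proof of Theorem 1.* By (2.1) and Hoeffding's lemma, $\mathbf E_Q\cosh(T/K)\le e^{1/2}$, so $\mathbf E_QT^4\le40K^4$. Proposition 2 gives $\mathbf E_QT^2\ge\frac12$. Hence
$$\tfrac14\le\mathbf E_Q[T^2;|T|\ge\tfrac12]\le\big(40K^4\,Q\{|T|\ge\tfrac12\}\big)^{1/2}.$$
This settles the case $t\le\frac12$.

Let $\frac12<t\le\sqrt\ell/(20K)$, and put $w=8t$. Then $\ell\ge100$, $m^2/n\le e^{1-\ell}$, and $wK\le\sqrt m$. By Lemma 2,
$$\mathbf E_Q\Pi(w)\ge1-3e^{(1-\ell)/2+0.32\ell}\ge\tfrac12.$$

Put $V=m^{-1}\sum_jx_{I_j}^2$. Since $1+u\le e^{u-u^2/4}$ for $|u|\le1$, we have $0\le\Pi(w)\le e^{wT-w^2V/4}$. Also $e^{-y}\le1-7y/8$ for $0\le y\le\frac14$, so (2.1) gives $\mathbf E_Qe^{-w^2V/4}\le e^{-7w^2/32}$. Therefore
$$\mathbf E_Q[\Pi(w);T<t]\le e^{w^2/8-7w^2/32}=e^{-6t^2}<\tfrac14.$$
By (2.1) again, $\mathbf E_Q\Pi(w)^2\le(1+w^2/m)^m\le e^{64t^2}$. It follows that
$$\tfrac14\le\mathbf E_Q[\Pi(w);T\ge t]\le\big(e^{64t^2}Q\{T\ge t\}\big)^{1/2},$$
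which gives the claim. ∎

*Proof of Theorem 2.* Let $\gamma_0$ be as in Lemma 5, and let $c_1<1$ be a small absolute constant. We first treat the case
$$\eta:=m^2/n\le c_1K^{-4}.\tag{4.1}$$
Put $\alpha=c_1\eta K^{-4}$. Then $\eta\le\sqrt\alpha$, $\alpha\le c_1^2\le\alpha_0$, and $\alpha\gamma^2=c_1/n$.

Take $f$ from Lemma 4. Lemma 5, applied to the full box, gives $|\mathbf E_Rf(T)|\le C\alpha\gamma^2$. Define an exchangeable probability law by
$$dQ_0=(1+F)\,dR,\qquad1+F=\frac{1+f(T)}{1+\mathbf E_Rf(T)}.$$
Let $\tau=1/100$. For sufficiently small $c_1$, Lemmas 4 and 5 give $F\le\tau\eta$. They also give, for every box with $\beta(B)\le\eta$,
$$\mathbf E_R[F\mid B]\le\frac{\tau(d(B)+1)^2}n,\qquad\text{and}\qquad|\mathbf E_R[F\mid B]|\le\frac\tau n\ \text{ if }d(B)\le3.\tag{4.2}$$
The marginal of $Q_0$ is $(1+e(i))/n$, where $e(i)=\mathbf E_R[F\mid I_1=i]$. By (4.2), $|e|\le\tau/n$.

We verify (3.4). Let $A$ be nested, and write $\Lambda=\Lambda(A)$, so that $\Lambda/n\le\eta/2$. We shall use $e^{-y}\le1-3y/4$ for $0\le y\le\frac12$.

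Suppose that $D(A)>\eta/2$. By (2.2) and $1/n\le\eta$,
$$\frac{Q_0(A)}{P(A)}\le e^{-\eta/2}(1+\tau\eta)\le1-\frac\eta4\le1-\frac\tau n-\frac\Lambda{3n},$$
which implies (3.4).

Suppose instead that $D(A)\le\eta/2$. Then $\beta(A)=D(A)+\binom m2/n\le\eta$. We claim that
$$\mathbf E_R[F\mid A]\le e(A_1)+19\tau\Lambda/n.\tag{4.3}$$
Put $d'=\sum_{j\ge2}q_j$. Then $d'\le\Lambda$ and $d'^2\le\sum_{j\ge2}(2j-3)q_j\le2\Lambda$.

If $d'\ge1$, then $(d(A)+1)^2\le9d'^2\le18\Lambda$ and $|e(A_1)|\le\tau\Lambda/n$. So (4.3) follows from (4.2).

If $d'<1$, partition the event $\{I_1\in A_1\}$ into $A$ and the boxes
$$A_1\times\dots\times A_{j-1}\times([n]\setminus A_j)\times[n]^{m-j},\qquad j\ge2,\ A_j\ne[n].$$
Every box $B$ in this partition has $d(B)\le3$. It also has $\beta(B)\le\beta(A)$, because $[n]\setminus A_j$ is disjoint from the preceding factors. By (4.2), the conditional expectation of $F$ on each part lies in $[-\tau/n,\tau/n]$. The weighted average of these expectations is $e(A_1)$. The parts other than $A$ have total weight at most
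$$\sum_{j\ge2}R\{I_j\notin A_j\mid I_1\in A_1\}\le\frac{nd'}{n-1}\le2d'.$$
Thus $|\mathbf E_R[F\mid A]-e(A_1)|\le4\tau d'/n$, and (4.3) holds in this case too.

By (2.2) and (4.3),
$$\frac{Q_0(A)}{P(A)}\le e^{-\Lambda/n}\Big(1+e(A_1)+\frac{19\tau\Lambda}n\Big)\le1+e(A_1)-\frac\Lambda{3n}.$$
This proves (3.4).

Let $Q$ be the ND plan given by Lemma 6. We have $\|Q_0-R\|=\mathbf E_RF_+\le\tau\eta$ and $\|R-P\|\le\eta/2$, so $\|Q-P\|\le\eta$. The law $Q_0$ gives no mass to $\{f(T)=-1\}$, and replacing one index changes $T$ by at most $2\sqrt\gamma$. Hence, with $Q$-probability one,
$$|T|\le C\big(\sqrt{\log(1/\alpha)}+\sqrt\gamma\log(1/\alpha)\big).\tag{4.4}$$

In the general case, repeat the data $k=\lceil m^2K^4/(c_1\delta n)\rceil$ times. The enlarged data are standardized with bound $K$, and their value of $\eta$ is $m^2/(kn)\le c_1\delta K^{-4}$. So (4.1) holds and $\eta\le\delta$. Moreover,
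$$\frac1\alpha=\frac{K^4}{c_1\eta}\le\frac{K^4}{c_1}\Big(\frac n{m^2}+\frac{K^4}{c_1\delta}\Big),$$
whence $\log(1/\alpha)\le C\lambda$. Construct the plan on $[kn]$, reduce the indices modulo $n$, and use (4.4). ∎

*Proof of Theorem 3.* For large $n$, the data $x_i=(X_i-\bar X_n)/s_n$ are standardized with a fixed bound $K$. The event in (1.1) is $\{|T|\ge\varepsilon a_n\sqrt m/s_n\}$.

For every $m$ and every $\delta\in(0,1]$, there is an ND plan with $\|Q-P\|\le\delta$ under which
$$|T|\le C_K\sqrt{\ell+\log(1/\delta)}\quad\text{with probability one},\tag{4.5}$$
where $C_K$ depends only on $K$. Indeed, if $K^2\le\gamma_0m$ and $\lambda\le m$, then $\lambda=\ell+\log(K/\delta)$, and Theorem 2 applies. Otherwise $m\le\max\{K^2/\gamma_0,\ \ell+\log(K/\delta)\}$, and we take $Q=P$ and use $|T|\le K\sqrt m$. In both cases (4.5) follows, since $\ell\ge\log2$.

Assume (i). Then $m(n)a_n^2\to\infty$, so we can choose $\delta_n\to0$ with $\log(1/\delta_n)=o(m(n)a_n^2)$. Now (4.5) gives (iii). Clearly (iii) implies (ii).

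Suppose that (i) fails, and let $r>0$. Along an infinite subsequence, $a_n\sqrt m/s_n=O(\sqrt{\ell_n})$. For a sufficiently small fixed $\varepsilon$, the numbers $t=\varepsilon a_n\sqrt m/s_n$ satisfy
$$t\le\frac{\sqrt{\ell_n}}{20K},\qquad64t^2\le r\ell_n\le r\log(3n)$$
along this subsequence. By Theorem 1, whichever ND plans are used, infinitely many terms of (1.1) are at least $3^{-r}/(640K^4)$. So (ii) fails. ∎

The same threshold governs the central limit theorem.

**COROLLARY 1.** *Under the assumptions of Theorem 3 on $m(n)$ and $\omega$, suppose that $m(n)\to\infty$. Then*
$$\frac1{s_n\sqrt{m(n)}}\sum_{j=1}^{m(n)}\big(X_{I_j}(\omega)-\bar X_n(\omega)\big)\xrightarrow{d}N(0,1)$$
*under every sequence of ND plans if and only if $m(n)^2/n\to0$.*

*Proof.* The statistic is $T$. Suppose that $m^2/n\to0$, and fix a real $t$. Expanding the logarithm gives, uniformly in the indices,
$$e^{itT}=\Pi(it)\exp\big\{-t^2V/2+O(K^3|t|^3/\sqrt m)\big\},\qquad|\Pi(it)|\le e^{K^2t^2/2}.$$
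We have $\mathbf E_{Q_n}V=1$. The upper bound of Proposition 2, applied to the data $x_i^2$ after standardization (unless they are constant), gives $\operatorname{Var}V\le K^4/m\to0$. By Lemma 2, $\mathbf E_{Q_n}\Pi(it)\to1$. Hence $\mathbf E_{Q_n}e^{itT}\to e^{-t^2/2}$.

If $m^2/n\not\to0$, then $\ell_n$ is bounded along a subsequence. By (4.5) with $\delta=1$, there are ND plans under which $T$ is uniformly bounded along that subsequence. For these plans the convergence fails. ∎

Finally, the construction gives a version of the theorem of [17] with no boundedness assumption and no restriction on $m(n)$. Put $K_n=H_n/s_n$, with $K_n=1$ if $s_n=0$, and
$$\lambda_n=\log\big(K_n(2+n/m(n)^2)\big).$$
Since $K_n\le\sqrt n$, we always have $\lambda_n=O(\log n)$. For independent standard normal data and $m(n)\ge\sqrt n$, for example, $\lambda_n=O(\log\log n)$ almost surely.

**COROLLARY 2.** *Let $\{X_n\}$ and $m(n)$ be arbitrary. Suppose that (1.2) holds at $\omega$ with $\lambda_n$ in place of $\log n$. Then there are ND plans $Q_n$ with $\|Q_n-P_n\|\to0$ such that (1.1) converges for every real $r$ and every $\varepsilon>0$.*

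*Proof.* When $s_n=0$, take $Q_n=P_n$; the corresponding term vanishes. Since $\lambda_n\ge\log2$, we can choose $\delta_n\to0$ so slowly that the hypothesis also holds for $\lambda_n'=\lambda_n+\log(1/\delta_n)$.

When $K_n^2\le\gamma_0m$, use the plan of Theorem 2. With probability one, the deviation in (1.1) is at most
$$C\big(s_n\sqrt{\lambda_n'/m}+H_n\lambda_n'/m\big)=o(a_n).$$
So only finitely many of these terms are nonzero.

For the remaining $n$ we have $n\le\gamma_0^{-2}K_n^4(2+n/m^2)$, and hence $\log n\le C\lambda_n$. Take $Q_n=P_n$. Bernstein's inequality bounds the probability in (1.1) by
$$2\exp\Big\{-\frac{m\varepsilon^2a_n^2}{2s_n^2+H_n\varepsilon a_n}\Big\},$$
which decreases faster than every power of $n$. ∎
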